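# Density Estimation from Sampled Data with Unknown State-Dependent Intensity and Unrecorded Sampling Times

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stationary process $X$ with marginal density $f$ is sampled by a Cox process with intensity $\lambda(X_t)$, where the positive function $\lambda$ is unknown. The sampled values alone do not determine $f$. Suppose that a clock is read once every $K$ observations. We prove that the joint law of one unordered batch of values and its duration determines $f$ and $\lambda$. This holds for every $K$ and every stationary process, provided $\lambda(X_0)$ and $1/\lambda(X_0)$ are integrable. We then consider Markov processes on the $d$-dimensional torus whose generator is elliptic of order $2\kappa\le 2$, with $f$ and $1/\lambda$ bounded below and of Sobolev smoothness $s>d/2$, $s\ge\kappa$. The minimax integrated squared risk from $m$ batches is of exact order $m^{-2s/(2s+d+4\kappa)}$, uniformly in $K\ge12$. In this model the effective sample size is the number of clock readings, however many values are observed between them.

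*AMS 2020 subject classification.* Primary 62G07, Secondary 62M09, 62C20, 60G55

*Keywords and Phrases:* Nonparametric density estimation, Sampled data, Informative sampling, Velocity bias, Identifiability, Minimax rate.

## 1. Introduction

Masry (1983) studied estimation of the marginal density $f$ of a stationary process $X$ observed at random times independent of $X$. Prakasa Rao (1990) allowed the times to come from a point process with a stochastic intensity. His estimator uses the sampled values and the length of the observation period, but not the individual times, and he gave laser anemometry as an example. In that application fast particles cross the probe more often than slow ones, so the intensity is a function $\lambda(X_t)$ of the quantity being measured. The estimator then targets $\lambda f$ rather than $f$ (compare his Proposition 8.2). This leaves open whether $f$ can be recovered when $\lambda$ is unknown and the individual times are not recorded.

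The corrections known to us need more information. If $\lambda$ is known up to a constant, the observations can be reweighted; see McLaughlin and Tiederman (1973) and Efromovich (2004). If all times are recorded and sampling is fast, the gaps can serve as weights (Hoesel and Rodi (1977)). Methods for preferential sampling in space likewise use the locations (Diggle, Menezes and Su (2010), Hsiao and Waller (2025)). Duffie and Glynn (2004) allow state-dependent intensities in parametric Markov models, while Chorowski and Trabs (2016) obtain nonparametric rates for diffusions sampled at independent times. The closest work in method concerns missing data. D'Haultfœuille (2010) and Li et al. (2022) identify an unknown selection probability from an integral equation. There one knows which items are missing, and uniqueness of the solution is imposed through a completeness assumption.

We show that it is enough to know how long each batch of observations took. Let $Y_0,\dots,Y_K$ be consecutive sampled values, and let $D$ be the time from the first to the last. If $\lambda(X_0)$ and $1/\lambda(X_0)$ are integrable, then $1/\lambda$ is the unique square-integrable minimizer of

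$$v\mapsto E\Big[\Big(D-\sum_i v(Y_i)\Big)^2-\sum_i v(Y_i)^2\Big].$$

No completeness, mixing, ergodicity, continuity or Markov assumption is needed (Theorem 3.2). If $X$ is weakly mixing, $\lambda$ is bounded, and the batches are cut out by a mechanism independent of $X$, even the durations can be dispensed with (Theorem 3.3). Section 4 gives a consistent estimator for independent or weakly dependent batches, under a mild approximation condition on $1/\lambda$.

Sections 5 and 6 determine the minimax rate over a class of Markov processes on the torus which includes elliptic diffusions ($\kappa=1$) and jump processes of stable type ($\kappa<1$). For smoothness $s>d/2$, $s\ge\kappa$, the rate is $m^{-2s/(2s+d+4\kappa)}$. The upper bound holds for every $K$ and uses only unordered batches. The lower bound holds for every $K\ge12$, even if the entire infinite sequence of values is given in order. In particular, a single total duration does not permit uniformly consistent estimation, however long the record.

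Several tools are borrowed. Removing diagonal terms from a least squares criterion is familiar from regression with errors in variables (Fuller (1987)). Galerkin inversion of an estimated operator was studied by Efromovich and Koltchinskii (2001). Gobet (2001) represented scores of diffusions by integration by parts.

## 2. Preliminaries

Let $\{\Theta_t\}$ be a measurable measure-preserving flow on a standard probability space $(\Omega,\mathcal F,P)$. Let $X_t=X_0\circ\Theta_t$ take values in $\mathbb R^d$ or in $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, with marginal density $f$. The following condition is in force throughout.

(A1) $\lambda$ is a positive Borel function, $\mu=\int\lambda f<\infty$ and $\int f/\lambda<\infty$.

Put $w=1/\lambda$, $g=\lambda f/\mu$ and $G(\phi)=\int\phi g$. Then $w\in L^2(G)$ and

$$(2.1)\qquad f=wg/G(w).$$

Given $X$, let $\tau_1<\tau_2<\cdots$ be the points of a Poisson process on $(0,\infty)$ with intensity $\lambda(X_t)$. Put $\tau_0=0$, $Y_i=X_{\tau_i}$ and $\xi_i=\tau_i-\tau_{i-1}$. Since the record starts at an observation, we work under the Palm law $dP^0=\mu^{-1}\lambda(X_0)\,dP$, and $E$ denotes expectation under $P^0$.

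The next lemma is classical; see Geman and Horowitz (1973). Let $\Lambda_t=\int_0^t\lambda(X_r)\,dr$. This function is continuous and strictly increasing, and it tends to infinity by the ergodic theorem.

**Lemma 2.1.** *Under $P^0$ the process $W_u=X_{\Lambda^{-1}(u)}$ is stationary with marginal density $g$. The points $\Gamma_i=\Lambda_{\tau_i}$, $i\ge1$, form a unit Poisson process independent of $W$, and*

$$(2.2)\qquad Y_i=W_{\Gamma_i},\qquad \tau_i=\int_0^{\Gamma_i}w(W_u)\,du .$$

**Proof.** For bounded $\Phi$ on $\Omega$ put $\Phi_u=\Phi\circ\Theta_{\Lambda^{-1}(u)}$. Since $\Phi_u\circ\Theta_r=\Phi_{u+\Lambda_r}$,

$$\mu t\,E\Phi_u=E_P\int_0^t\lambda(X_r)\Phi_{u+\Lambda_r}\,dr=E_P\int_u^{u+\Lambda_t}\Phi_v\,dv .$$

The last expression differs from its value at $u=0$ by at most $2u\sup|\Phi|$. Dividing by $t$ and letting $t\to\infty$ proves stationarity. The other assertions follow by a change of time, conditionally on $X$. ∎

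**Remarks 2.1.** Let $w'$ be any positive function in $L^2(G)$. The same argument, with $(W,w')$ in place of $(X,\lambda)$, produces a stationary process with marginal density $w'g/G(w')$. Sampling it with intensity function $1/w'$ gives a sequence with the same law as $\{Y_i\}$. Hence the values alone do not determine $f$.

**Definition 2.1.** Fix $K\ge1$. The $j$-th *batch* is the unordered collection of the values $Y_i$, $(j-1)K\le i\le jK$. Its *duration* is $D_j=\tau_{jK}-\tau_{(j-1)K}$. We write

$$S_j(\phi)=\sum_{i=(j-1)K}^{jK}\phi(Y_i),\qquad Q_j(\phi,\psi)=S_j(\phi)S_j(\psi)-S_j(\phi\psi).$$

Thus $Q_j$ is a sum over ordered pairs of distinct observations. The subscript is omitted when $j=1$.

## 3. Some properties of batches

Let

$$I(\phi)=\int_0^{\Gamma_K}\phi(W_u)\,du,\qquad B(\phi,\psi)=E[I(\phi)I(\psi)].$$

By (2.2), $D=I(w)$. For other $\phi$ the variable $I(\phi)$ is not observable, but the form $B$ can be estimated without bias.

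**Lemma 3.1.** *For $\phi,\psi\in L^2(G)$,*

$$(3.1)\qquad E\,Q(\phi,\psi)=E[S(\phi)I(\psi)]=B(\phi,\psi).$$

*Moreover $0<B(\phi,\phi)\le K(K+1)G(\phi^2)$ unless $\phi=0$ a.e. $[G]$.*

**Proof.** Let $c(u)=E[\phi(W_v)\psi(W_{v+u})]$, a bounded function of $u\in\mathbb R$. Let $\gamma_k$ be the density of $\Gamma_k$. For $u>0$ we have $P^0(\Gamma_n>u)=\sum_{k=1}^n\gamma_k(u)$, and therefore

$$E\int_0^{\Gamma_n}c(\pm u)\,du=\sum_{k=1}^nE\,c(\pm\Gamma_k).$$

Split $I(\psi)$ at $\Gamma_i$ and use the independence of $W$ and $\{\Gamma_k\}$. For $0\le i\le K$ this gives

$$E[\phi(Y_i)I(\psi)]=\sum_{k=1}^{i}E\,c(-\Gamma_k)+\sum_{k=1}^{K-i}E\,c(\Gamma_k)=\sum_{0\le l\le K,\ l\ne i}E[\phi(Y_i)\psi(Y_l)].$$

Summing over $i$ proves the first equality. Next, for $u>0$,

$$E(\Gamma_K-u)_+=\sum_{n=1}^KP^0(\Gamma_n>u)=\sum_{k=1}^K(K+1-k)\gamma_k(u).$$

Hence

$$B(\phi,\psi)=\int c(u)E(\Gamma_K-|u|)_+\,du=\sum_{k=1}^K(K+1-k)E[c(\Gamma_k)+c(-\Gamma_k)]=E\,Q(\phi,\psi).$$

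The upper bound on $B(\phi,\phi)$ follows from this formula.

Suppose $B(\phi,\phi)=0$. The variable $\Gamma_K$ has a positive density and is independent of $W$. Thus, almost surely, $\int_0^u\phi(W_v)\,dv=0$ for almost all $u$, and by continuity for all $u$. So $\phi(W_u)=0$ for almost all $u$, and $G(|\phi|)=0$. ∎

**Theorem 3.2.** *Suppose (A1) holds and $K\ge1$. For every $v\in L^2(G)$,*

$$(3.2)\qquad E\big[(D-S(v))^2-S(v^2)\big]=B(v-w,v-w).$$

*The unique minimizer is $v=w$. Consequently, two pairs $(X,\lambda)$ which satisfy (A1) and give the same joint law of a batch and its duration have the same $f$, and the same $\lambda$ almost everywhere on $\{f>0\}$.*

**Proof.** The left side equals $E\,I(w)^2-2E[I(w)S(v)]+E\,Q(v,v)$, so Lemma 3.1 gives (3.2) and uniqueness. The law of the batch determines $G$, because $E\,S(\phi)=(K+1)G(\phi)$. Then (3.2) determines $w$, and (2.1) determines $f$. ∎

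We next consider a scheme in which no duration is recorded. Let $Z_t\ge0$ be a measurable process, independent of $X$, which vanishes outside a bounded and possibly random interval. Put $\bar Z=\int Z_t\,dt$. Let $X$ have its stationary law $P$ and, given $(X,Z)$, sample it at Poisson times with intensity $Z_t\lambda(X_t)$. We call the unordered collection of all values obtained a *gated batch*, and define $S$ and $Q$ from it as before. For gated batches, $E$ refers to this experiment. The factor $Z$ may describe an unknown running time together with an unknown fluctuating supply of particles.

**Theorem 3.3.** *Suppose (A1) holds, $\lambda$ is bounded, $X$ is weakly mixing and $0<E\bar Z^2<\infty$. For a gated batch, $E[Q(v,v)-2S(v)]$ has the unique minimizer $w_0=(E\bar Z/E\bar Z^2)\,w$ in $L^2(G)$. Hence the law of a gated batch determines $f$, even when the law of $Z$ is unknown.*

**Proof.** Now put $I(\phi)=\int Z_t(\lambda\phi)(X_t)\,dt$ and $B(\phi,\psi)=E[I(\phi)I(\psi)]$. This form is bounded on $L^2(G)$ because $\lambda$ is bounded. The moment formulas for Poisson processes give

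$$E\,S(\phi)=\mu G(\phi)E\bar Z,\qquad E\,Q(\phi,\psi)=B(\phi,\psi).$$

Since $I(w)=\bar Z$, independence gives $B(w,\phi)=\mu G(\phi)E\bar Z^2$. Thus $E\,S(\phi)=B(w_0,\phi)$, and the criterion equals $B(v-w_0,v-w_0)-B(w_0,w_0)$.

Let $\phi\ne0$, and let $\sigma\neq0$ be the spectral measure of the uncentred process $(\lambda\phi)(X_t)$. Then $B(\phi,\phi)=E\int|\hat Z|^2d\sigma$, where $\hat Z$ is the Fourier transform of $Z$. On $\{\bar Z>0\}$ the function $\hat Z$ is entire and $\hat Z(0)\ne0$. Its real zeros therefore form a countable set which does not contain $0$. By weak mixing, $\sigma$ has no atom outside $0$. Hence $B(\phi,\phi)>0$. Finally, (2.1) is unchanged when $w$ is replaced by $w_0$. ∎

## 4. $X$ is a general stationary process

In this section the state space is $\mathbb R^d$. We observe $m$ batches, in one of two settings:

(a) batches as in Definition 2.1 with $K$ fixed, in which case we put $w_0=w$;

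(b) gated batches as in Theorem 3.3 with $E\bar Z^4<\infty$, in which case we put $D_j=1$.

In both settings $B$ is bounded and strictly positive on $L^2(G)$, $E\,S(\phi)=\nu G(\phi)$ for a constant $\nu>0$, and

$$(4.1)\qquad E[Q(v,v)-2DS(v)]=B(v-w_0,v-w_0)-B(w_0,w_0).$$

(A2) The pairs $(S_j,D_j)$ are identically distributed, and there is a constant $C$ such that $\operatorname{Var}\sum_{j\le m}\Phi(S_j,D_j)\le Cm\,E\,\Phi(S,D)^2$ for all $m$ and all square-integrable $\Phi$.

This condition holds for independent runs of any stationary process. It also holds for consecutive batches with summable maximal correlation coefficients.

For an integer $M=M_m$, divide $[-M,M)^d$ into $J=(2M^2)^d$ cubes of side $1/M$. Let $V_M$ be the set of functions with values in $[0,M]$ which are constant on each cube and vanish elsewhere. For $\eta=\eta_m>0$, let $\tilde w$ be a measurable minimizer over $V_M$ of

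$$(4.2)\qquad \frac1m\sum_{j=1}^m\big[Q_j(v,v)-2D_jS_j(v)+\eta S_j(v^2)\big].$$

Let $\tilde f$ be the histogram on these cubes in which each value $y$ of each batch has weight $\tilde w(y)$, normalized to have integral one. Set $\tilde f=0$ if all weights vanish.

(A3) $M\to\infty$, $\eta\to0$, $M^{2d+2}m^{-1/2}=o(\eta)$ and $\inf_{v\in V_M}G((v-w_0)^2)=o(\eta)$.

For example, take $M=\lceil m^{1/(4d+5)}\rceil$ and $\eta=1/\log m$. Then (A3) holds whenever $w$ is bounded and Hölder continuous of some order and $G$ has a finite moment of some positive order.

**Theorem 4.1.** *In either setting, under (A1)–(A3), $\int|\tilde f-f|\xrightarrow{p}0$ as $m\to\infty$.*

**Proof.** Let $a,b$ range over the cubes. The variables $Q(1_a,1_b)$ are nonnegative and their sum is at most $S(1)^2$. By (A2) and the Cauchy–Schwarz inequality,

$$\sum_{a,b}E\Big|\frac1m\sum_jQ_j(1_a,1_b)-E\,Q(1_a,1_b)\Big|\le CJ\big(E\,S(1)^4/m\big)^{1/2}.$$

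The other two terms of (4.2) are handled in the same way, since $E[D^2S(1)^2]<\infty$. Hence (4.2) differs from its mean by $O_p(M^2Jm^{-1/2})=o_p(\eta)$, uniformly on $V_M$. Comparing $\tilde w$ with the approximation to $w_0$ in (A3), and using (4.1), we obtain

$$B(\tilde w-w_0,\tilde w-w_0)+\eta\nu G(\tilde w^2)\le\eta\nu G(w_0^2)+o_p(\eta).$$

Every subsequence has a further subsequence along which, almost surely, $B(\tilde w-w_0,\tilde w-w_0)\to0$ and $\limsup G(\tilde w^2)\le G(w_0^2)$. Since $B$ is weakly lower semicontinuous and strictly positive, $w_0$ is the only weak limit point. The bound on the norms makes the convergence strong. Thus $G((\tilde w-w_0)^2)\xrightarrow{p}0$.

Let $g_m$ be the histogram of $G_m=(m\nu)^{-1}\sum_jS_j$. Let a bar denote averaging over each cube, with value zero outside the cubes. Since $\tilde w\,\bar g=\overline{\tilde wg}$,

$$\int|\tilde wg_m-w_0g|\le M\sum_a|G_m(1_a)-G(1_a)|+G(|\tilde w-w_0|)+\int|\overline{w_0g}-w_0g| .$$

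All three terms tend to zero in probability. The result follows from (2.1), because $\tilde f=\tilde wg_m/\int\tilde wg_m$. ∎

## 5. $X$ is a Markov process: upper bound

From now on the state space is $\mathbb T^d$, and we observe $m$ consecutive batches as in Definition 2.1. For a function with Fourier coefficients $\phi_k$ put

$$\|\phi\|_{(r)}^2=\sum_k(1+2\pi^2|k|^2)^r|\phi_k|^2,\qquad |\phi|_\kappa^2=\sum_k(2\pi^2|k|^2)^\kappa|\phi_k|^2 .$$

The first is the norm of the Sobolev space $H^r$. We write $\|\cdot\|$ for $\|\cdot\|_{(0)}$, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

**Definition 5.1.** Let $0<\kappa\le1$, $s>d/2$, $s\ge\kappa$ and $L\ge2$. The class $\mathcal C=\mathcal C(s,\kappa,L)$ consists of the pairs $(X,\lambda)$ with the following properties.

(i) $f\ge1/L$, $w\ge1/L$, $\|f\|_{(s)}\le L$ and $\|w\|_{(s)}\le L$.

(ii) $X$ is a stationary right-continuous strong Markov process. Its generator $\mathcal L$ on $L^2(f\,dx)$ is the operator associated, through $\mathcal E(\chi,\psi)=-\int\psi(\mathcal L\chi)f$, with a bilinear form $\mathcal E$ on $H^\kappa$ such that

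$$\mathcal E(\chi,\chi)\ge L^{-1}|\chi|_\kappa^2,\qquad|\mathcal E(\chi,\psi)|\le L|\chi|_\kappa|\psi|_\kappa .$$

For suitable $L$, condition (ii) holds with $\kappa=1$ for any uniformly elliptic diffusion with smooth coefficients, reversible or not. It holds with $\kappa<1$ for reversible jump processes with $f$ as in (i) and jump kernel comparable to $|x-y|^{-d-2\kappa}$. The generator is unknown to the statistician.

Below, $c$ and $C$ are positive constants depending only on $d,s,\kappa,L$, and $C_p$ may also depend on $p$. None depends on $K$ or $m$. Since $s>d/2$, the space $H^s$ is an algebra of bounded functions, and condition (i) bounds $\mu$, $1/\mu$, $\|g\|_{(s)}$ and $\|1/g\|_{(s)}$ by $C$. Since also $s\ge\kappa$, multiplication by $g$ or $1/g$ is bounded on $H^{\kappa}$ and on $H^{-\kappa}$.

The sequence $\{Y_i\}$ is a Markov chain with invariant law $G$. By the Feynman–Kac formula its transition operator is $R=(\lambda-\mathcal L)^{-1}\lambda$. In other words, $R\phi$ is the unique element of $H^\kappa$ satisfying

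$$(5.1)\qquad \mathcal E(R\phi,\psi)+\mu G(\psi R\phi)=\mu G(\psi\phi),\qquad\psi\in H^\kappa .$$

If $G(\psi)=0$, then $G(\psi^2)\le C|\psi|_\kappa^2$. Taking $\psi=R\phi$ in (5.1), we find $\varrho<1$, depending only on the class, such that

$$(5.2)\qquad G((R\phi)^2)\le\varrho^2G(\phi^2)\quad\text{and}\quad|R\phi|_\kappa^2\le C\,G(\phi^2)\qquad\text{whenever }G(\phi)=0 .$$

**Lemma 5.1.** *If $\phi\in L^2(G)$ and $G(\phi)=0$, then*

$$cK\|\phi\|_{(-\kappa)}^2\le B(\phi,\phi)\le CK\|\phi\|_{(-\kappa)}^2 .$$

**Proof.** By the Lax–Milgram theorem there is $\chi\in H^\kappa$ with $G(\chi)=0$ and $\mathcal E(\chi,\psi)=\mu G(\phi\psi)$ for all $\psi\in H^\kappa$. The seminorm $|\chi|_\kappa$ is comparable to $\|g\phi\|_{(-\kappa)}$, and hence to $\|\phi\|_{(-\kappa)}$.

By (5.1), $\chi=R(\phi+\chi)$, so $\sum_{k=1}^nR^k\phi=\chi-R^n\chi$. Lemma 3.1 now gives

$$B(\phi,\phi)=2\sum_{n=1}^K\sum_{k=1}^nG(\phi R^k\phi)=\frac{2K}{\mu}\mathcal E(\chi,\chi)-\frac2\mu\sum_{n=1}^K\mathcal E(\chi,R^n\chi).$$

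By (5.2) the last sum is at most $C|\chi|_\kappa^2$ in absolute value. This proves the upper bound, and it proves the lower bound for $K\ge K_1$, where $K_1$ is a constant integer.

Write $B_K$ to show the dependence on $K$. Minkowski's inequality and stationarity give $B_{KK_1}(\phi,\phi)\le K_1^2B_K(\phi,\phi)$. This extends the lower bound to all $K$. ∎

**Lemma 5.2.** *Let $U_j$ be a fixed function of $Y_{(j-1)K}$ and of $(Y_i,\xi_i)$, $(j-1)K<i\le jK$, with $EU_1=0$. For $2\le p<\infty$ and all $n$,*

$$\|U_1+\dots+U_n\|_p\le C_p\sqrt n\,\|U_1\|_p .$$

**Proof.** By (5.2) and interpolation, $R^k-G$ has norm at most $2\varrho^{2k/p}$ on $L^p(G)$. Put $\phi(y)=E[U_1\mid Y_0=y]$ and $\chi=\sum_{k\ge0}R^{kK}\phi$. Then $\|\chi(Y_0)\|_p\le C_p\|U_1\|_p$. The variables $U_j+\chi(Y_{jK})-\chi(Y_{(j-1)K})$ are martingale differences, and Burkholder's inequality applies. ∎

We now define the estimator. Let

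$$(5.3)\qquad M=\lceil m^{1/(2s+d+4\kappa)}\rceil .$$

Let $V$ be the space of real trigonometric polynomials with frequencies $|k|_\infty\le M$. Denote its usual orthonormal basis by $e_0=1,e_1,\dots,e_J$, the orthogonal projection onto it by $\Pi$, and the Dirichlet kernel by $\delta_M$. Let $\hat w\in V$ solve the linear system

$$(5.4)\qquad\sum_{j=1}^mQ_j(\hat w,\phi)=\sum_{j=1}^mD_jS_j(\phi),\qquad\phi\in V,$$

with $\hat w=0$ if the system is singular. These are the normal equations for the empirical form of (3.2). Let $\hat f(x)$ be the truncation to $[0,m]$ of

$$(5.5)\qquad f^*(x)=\frac{K}{(K+1)\sum_jD_j}\sum_{j=1}^mS_j\big(\hat w(\cdot)\,\delta_M(x-\cdot)\big).$$

**Theorem 5.3.** *For all $m\ge1$ and $K\ge1$,*

$$\sup_{\mathcal C}E\|\hat f-f\|^2\le C\,m^{-2s/(2s+d+4\kappa)} .$$

**Proof.** *Approximation.* Let $w^*$ be the $B$-orthogonal projection of $w$ onto $V$. Since $B(1,\phi)=K(K+1)G(\phi)$, we have $G(w^*)=G(w)$. Note that

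$$|G(w-\Pi w)|\le\|g\|_{(\kappa)}\|w-\Pi w\|_{(-\kappa)}\le CM^{-s-\kappa}.$$

Comparing $w^*$ with $\Pi w+G(w-\Pi w)$ and using Lemma 5.1, we get $\|w-w^*\|_{(-\kappa)}\le CM^{-s-\kappa}$. For $\phi\in V$ we have $\|\phi\|\le CM^\kappa\|\phi\|_{(-\kappa)}$ and $\sup|\phi|\le CM^{d/2}\|\phi\|$. Applying these to $w^*-\Pi w$ gives

$$(5.6)\qquad\|w^*-w\|\le CM^{-s},\qquad\sup|w^*|\le C .$$

*The linear system.* Put $\bar e_0=K^{-1/2}$ and $\bar e_k=e_k-G(e_k)$ for $k\ge1$. For $\phi=\sum_{k=0}^Ja_k\bar e_k$, Lemma 5.1 gives

$$(5.7)\qquad B(\phi,\phi)\ge c_1KM^{-2\kappa}|a|^2,\qquad\|\phi\|\le C|a| .$$

Put $\hat B=m^{-1}\sum_jQ_j$. The system (5.4) reads $\hat B(\hat w-w^*,\bar e_k)=r_k$, where

$$r_k=\frac1m\sum_{j=1}^m\big[(D_j-S_j(w^*))S_j(\bar e_k)+S_j(w^*\bar e_k)\big].$$

By Lemma 3.1, $Er_k=B(w-w^*,\bar e_k)=0$. We have

$$D-S(w^*)=\sum_{i=1}^K(\xi_i-w^*(Y_i))-w^*(Y_0).$$

The summands are centred, because $E\xi_i=G(w)=G(w^*)$, and $\xi_i\le C(\Gamma_i-\Gamma_{i-1})$. Lemma 5.2 with blocks of length one therefore gives

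$$\|D-S(w^*)\|_p+\|S(\bar e_k)\|_p\le C_p\sqrt K .$$

Hence $Q(\bar e_k,\bar e_l)$ and the summands of $r_k$ have $L^p$ norms at most $C_pK$. A second application of Lemma 5.2, now with blocks of length $K$, gives

$$(5.8)\qquad\|r_k\|_p+\|(\hat B-B)(\bar e_k,\bar e_l)\|_p\le C_pKm^{-1/2}.$$

Put $G_m=\sum_jS_j/(m(K+1))$ and $\bar D=\sum_jD_j/(mK)$. The same lemma gives

$$(5.9)\qquad\|G_m(\phi)-G(\phi)\|_p\le C_pm^{-1/2}\sup|\phi|,\qquad\|\bar D-G(w)\|_p\le C_pm^{-1/2}.$$

Let $\Omega_0$ be the event on which:

- the matrix $(\hat B-B)(\bar e_k,\bar e_l)$ has Hilbert–Schmidt norm at most $c_1KM^{-2\kappa}/2$;
- the matrix $(G_m-G)(e_ke_l)$ has Hilbert–Schmidt norm at most $1$;
- $\bar D\ge G(w)/2$.

By (5.8), (5.9) and the inequalities of Minkowski and Markov,

$$P^0(\Omega_0^c)\le C_p(M^{d+2\kappa}m^{-1/2})^p\le C_pM^{-p(s-d/2)}\le Cm^{-3}$$

for a sufficiently large $p$. On $\Omega_0$ the system is nonsingular, and (5.7) and (5.8) yield

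$$(5.10)\qquad E\big[\|\hat w-w^*\|^2;\Omega_0\big]\le CM^{4\kappa}K^{-2}\sum_kEr_k^2\le CM^{d+4\kappa}/m\le CM^{-2s}.$$

*The density.* Put $\hat\Pi\phi=\sum_kG_m(\phi e_k)e_k$, so that $\bar Df^*=\hat\Pi\hat w$. On $\Omega_0$ the operator $\hat\Pi$ has norm at most $C$ on $V$. By (2.1),

$$\bar Df^*-G(w)\Pi f=\hat\Pi(\hat w-w^*)+\big[\hat\Pi w^*-\Pi(w^*g)\big]+\Pi\big((w^*-w)g\big).$$

By (5.10), (5.9) and (5.6) respectively, each term has mean squared norm at most $CM^{-2s}$ on $\Omega_0$. Together with (5.9) for $\bar D$ and the bound $\|f-\Pi f\|\le CM^{-s}$, this gives $E[\|f^*-f\|^2;\Omega_0]\le CM^{-2s}$.

When $m\ge\sup f$, truncation does not increase the error, and $\Omega_0^c$ contributes at most $Cm^2m^{-3}$ to the risk. The remaining values of $m$ are covered by enlarging $C$. ∎

## 6. $X$ is a Markov process: lower bound

We construct a family in which the law of the values is fixed and only the clock changes. The main task is to show that the information in one duration is small, uniformly in $K$.

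Let $T$ be a subordinator with $Ee^{-zT_u}=e^{-uz^\kappa}$, so that $T_u=u$ when $\kappa=1$. Let $W_u=W_0+\beta(T_u)$, where $\beta$ is a standard Brownian motion in $\mathbb R^d$, $W_0$ is uniform on $[0,1)^d$, and $T,\beta,W_0$ are independent. Functions on $\mathbb T^d$ are regarded as periodic functions on $\mathbb R^d$.

Take $M$ as in (5.3), and put $h=1/M$ and $J=M^d$. Fix a nonzero $\Psi_0\in C_c^\infty((0,1)^d)$ and let $\Psi=\Delta^2\Psi_0$. Let $\psi_1,\dots,\psi_J$ be the periodic extensions of $\Psi(Mx-z)$, $z\in\{0,\dots,M-1\}^d$. They have disjoint supports and integral zero. For a small constant $c_0\le1$, put

$$w=w_\theta=1+\sum_{k=1}^J\theta_k\psi_k,\qquad|\theta_k|\le\varepsilon=c_0h^s .$$

Then $\|w-1\|_{(s)}+\sup|w-1|\le Cc_0$, which we may assume is at most $1/2$.

Let $X$ be the process $W$ modulo $\mathbb Z^d$, run with the clock $\int_0^uw(W_v)\,dv$, and let $\lambda=1/w$. Its generator is $-w^{-1}(-\Delta/2)^\kappa$. Thus $f=w_\theta$, $g=1$, and $\mathcal E$ is the symmetric form with $\mathcal E(\chi,\chi)=|\chi|_\kappa^2$. Hence $(X,\lambda)\in\mathcal C$.

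By (2.2) all these experiments are realized on one probability space. We give the statistician the whole $\mathbb R^d$-valued sequence $Y=\{W_{\Gamma_i}\}$, which does not depend on $\theta$. Put $u_i=\Gamma_i-\Gamma_{i-1}$. The $i$-th *piece* consists of $Y_{i-1}$, $u_i$ and the increments of $T$ and $W$ on $[\Gamma_{i-1},\Gamma_i]$. Its law given the earlier pieces depends only on $Y_{i-1}$. Given $Y$, the pieces are independent.

We write $E_y$ for expectation given $Y_0=y$, and $C_b^r$ for the bounded functions with bounded continuous derivatives up to order $r$. All bounds below are uniform in $y$ and $\theta$.

**Lemma 6.1.** *Let $c_0$ be sufficiently small. Let $A$ be a set of $n\ge4$ consecutive indices and $D_A=\sum_{i\in A}\xi_i$. There is a function $\rho_A$ of the pieces in $A$ such that*

$$(6.1)\qquad E[\Phi'(D_A)\mid Y]=E[\Phi(D_A)\rho_A\mid Y],\qquad\Phi\in C_b^1 .$$

*The conditional mean of $\rho_A^2$, given the pieces before $A$ and the starting point, is at most $C/n$.*

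**Proof.** *The density of one gap.* Let $p_u$ be the density of $W_u-W_0$. Since $p_1$ is a scale mixture of centred normal densities, $x\cdot\nabla p_1$ is integrable. By scaling, $\|\partial_up_u\|_{L^1}\le C/u$. The convolution semigroup is therefore bounded and analytic on $L^1$ (Pazy (1983), Section 2.5). Consequently

$$r_z=\int_0^\infty e^{-(1+z)u}p_u\,du$$

extends analytically, with values in $L^1$, to a sector $|\arg(1+z)|<\pi/2+2\gamma$ with $0<\gamma<\pi/4$. In this sector $\|r_z\|_{L^1}\le C/|1+z|$.

Regard $r_z$ as a convolution operator and $w-1$ as a multiplication operator. For $z\ge0$, expanding $\exp(-z\int_0^{u_1}(w-1)(W_v)\,dv)$ shows that $E_y[e^{-z\xi_1};Y_1\in dy']$ has density

$$k_z(y,y')=\sum_{l\ge0}(-z)^l\big[r_z((w-1)r_z)^l\big](y,y').$$

On $\Sigma=\{z:|\arg(z+\frac12)|\le\pi/2+\gamma\}$ we have $|1+z|\ge c(1+|z|)$. For small $c_0$ the series converges there in $L^1(dy')$, and $\int|k_z(y,y')|\,dy'\le C/(1+|z|)$. By Cauchy's formula, the function

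$$q(t,y,y')=\frac1{2\pi i}\int_{\partial\Sigma}e^{zt}k_z(y,y')\,dz$$

has Laplace transform $k_z$. It is therefore the joint density of $(\xi_1,Y_1)$ given $Y_0=y$. For almost every $y'$ it is smooth and nonnegative in $t>0$.

Put $q_2(t,y,y')=\sup_{t'\ge t/2}|\partial_t^2q(t',y,y')|$. On $\partial\Sigma$ we have $\operatorname{Re}z\le-c(1+|z|)$, so

$$\iint t^2q_2\,dt\,dy'\le C\int_{\partial\Sigma}(1+|z|)^{-2}|dz|\le C .$$

We now use the argument of Glaeser (1963). Since $q\ge0$, Taylor's formula gives $|\partial_tq|\le q/x+xq_2/2$ for $0<x\le t/2$. Optimizing over $x$ gives

$$(\partial_tq)^2\le q\,(2q_2+16q/t^2).$$

Thus the variables

$$\sigma_i=-1-\xi_i\,(\partial_tq/q)(\xi_i,Y_{i-1},Y_i)$$

satisfy $E_y\sigma_1^2\le C$. For almost every $y'$, both $q$ and $\partial_t(tq)$ are integrable in $t$, so $tq$ tends to zero at $0$ and at $\infty$. Integration by parts gives

$$(6.2)\qquad E[\xi_iF'(\xi_i)\mid Y]=E[F(\xi_i)\sigma_i\mid Y]$$

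whenever $F(t)$ and $tF'(t)$ are bounded and continuous. Taking $F=1$ shows that the $\sigma_i$ are martingale differences.

*A sum of gaps.* Apply (6.2) to $\Phi(D_A)/D_A$ as a function of $\xi_i$, with the other gaps fixed, and sum over $i\in A$. This gives (6.1) with

$$\rho_A=\Big(1+\sum_{i\in A}\sigma_i\Big)\Big/D_A .$$

The terms are integrable, because $\xi_i\ge u_i/2$ implies $ED_A^{-2}<\infty$.

For the second moment we may take $A=\{1,\dots,n\}$. Orthogonality of the $\sigma_i$ gives $E_y[\rho_A^2;D_A\ge n/8]\le C/n$. Let $U_i=\sum_{l\in A,\,l\ne i}u_l$, which has the gamma law of shape $n-1$. We have $D_A\ge U_i/2$ and $E_y[\sigma_i^2\mid U_i]\le C$. Therefore

$$E_y[\rho_A^2;D_A<n/8]\le Cn\sum_{i\in A}E_y\big[(1+\sigma_i^2)U_i^{-2};U_i<n/4\big]\le C\,P^0(\Gamma_{n-3}<n/4)\le C/n .\qquad∎$$

Now fix a direction $\psi=\sum_ka_k\psi_k$ with all $|a_k|\le1$. The derivative of $\xi_i$ with respect to $\theta$ in this direction is

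$$\zeta_i=\int_{\Gamma_{i-1}}^{\Gamma_i}\psi(W_u)\,du .$$

The natural bound on $\|\zeta_i\|_2$ is of order $h^\kappa$, which is too large for our purpose. The next lemma replaces $\zeta_i$ by terms of order $h^{2\kappa}$, at the cost of one more derivative of the test function.

**Lemma 6.2.** *There are functions $b_i$ and $\Xi_i$ of the $i$-th piece, linear in $\psi$, such that*

$$(6.3)\qquad E[\Phi(\xi_i)\zeta_i\mid Y]=E[\Phi(\xi_i)b_i+\Phi'(\xi_i)\Xi_i\mid Y],\qquad\Phi\in C_b^1,$$

$$(6.4)\qquad E_y(b_1+\dots+b_n)^2\le Cnh^{4\kappa},\qquad E_y(\Xi_1+\dots+\Xi_n)^2\le Cn^2h^{4\kappa}.$$

**Proof.** Let $\varphi_x$ be the normal density with covariance $xI$, and put $\alpha(x)=\min(1,h^4/x^2)$. We can write $\psi=h^4\Delta^2\psi^0$ with $|\psi^0|+h|\nabla\psi^0|\le C$. Hence

$$(6.5)\qquad|\varphi_x*\psi|+h|\varphi_x*\nabla\psi|\le C\alpha(x),\qquad|\varphi_x*\nabla w|\le C\varepsilon h^{-1}\alpha(x).$$

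Note that $\int_0^\infty\alpha=2h^2$ and $\alpha(xx'/(x+x'))\le4\alpha(x)+4\alpha(x')$.

The variable $T_v$ has the law of $v^{1/\kappa}T_1$, and $ET_1^{-2}<\infty$. This gives the first of the bounds

$$(6.6)\qquad E\int_0^\infty\alpha(T_v)\,dv\le Ch^{2\kappa},\qquad E\Big(\int_0^\infty\alpha(T_v)\,dv\Big)^2\le Ch^{4\kappa}.$$

The second follows from the first by independence of increments, since $\alpha(T_{v'})\le\alpha(T_{v'}-T_v)$ for $v<v'$.

It suffices to make the construction for the first piece. Write $u=u_1$ and $\mathcal G=\sigma(Y_0,Y_1,u,\{T_v:v\le u\})$. Given $\mathcal G$, the path $\{W_v,\,v\le u\}$ is a Brownian bridge evaluated at the times $T_v$. Denote its mean by $\bar W_v$. Each coordinate has covariance

$$k(v,v')=T_v\wedge T_{v'}-T_vT_{v'}/T_u,\qquad 0\le k(v,v')\le k(v',v').$$

*The term $b_1$.* Put $b_1=E[\zeta_1\mid\mathcal G]$. By (6.5),

$$|b_1|\le C\int_0^u[\alpha(T_v)+\alpha(T_u-T_v)]\,dv .$$

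Time reversal and (6.6) give $E_yb_1^2\le Ch^{4\kappa}$. The conditional mean of $b_{i+1}+\dots+b_n$ given the first $i$ pieces is

$$E_{Y_i}\int_0^{\Gamma_{n-i}}\psi(W_v)\,dv .$$

By (6.5) and (6.6) this is at most $Ch^{2\kappa}$ in absolute value. Expanding the square proves the first bound in (6.4).

*The term $\Xi_1$.* We use the Gaussian covariance identity (see Houdré, Pérez-Abreu and Surgailis (1998)). If $U,U'$ are independent centred normal vectors with covariance matrix $\mathsf C$, and $F_1,F_2$ have bounded continuous gradients, then

$$\operatorname{Cov}(F_1(U),F_2(U))=\int_0^1E\big\langle\nabla F_1(U),\mathsf C\,\nabla F_2(rU+\sqrt{1-r^2}\,U')\big\rangle\,dr .$$

Apply this, given $\mathcal G$, to $\Phi(\xi_1)$ and $\zeta_1$ with the integrals replaced by Riemann sums, and pass to the limit by bounded convergence. We obtain (6.3) with

$$\Xi_1=\int_0^u\!\!\int_0^uk(v,v')\,\nabla w(W_v)\cdot\Upsilon_{v'}\,dv\,dv',$$

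$$\Upsilon_{v'}=\int_0^1\big(\varphi_{(1-r^2)k(v',v')}*\nabla\psi\big)\big(\bar W_{v'}+r(W_{v'}-\bar W_{v'})\big)\,dr .$$

By (6.5), $|\Upsilon_{v'}|\le Ch/k(v',v')$. Hence

$$|\Xi_1|\le Ch\int_0^u\Big|\int_0^u\frac{k(v,v')}{k(v',v')}\nabla w(W_v)\,dv\Big|\,dv' .$$

The ratio lies in $[0,1]$ and is $\mathcal G$-measurable. For $v_1<v_2$, each coordinate of $W_{v_2}$ has conditional variance $(T_{v_2}-T_{v_1})(T_u-T_{v_2})/(T_u-T_{v_1})$ given $\mathcal G$ and $W_{v_1}$. By (6.5), the second moment of the inner integral given $\mathcal G$ is therefore at most

$$C\varepsilon^2h^{-2}\iint_{0<v_1<v_2<u}[\alpha(T_{v_2}-T_{v_1})+\alpha(T_u-T_{v_2})]\,dv_1\,dv_2 .$$

By (6.6) this has conditional mean at most $C\varepsilon^2h^{2\kappa-2}u$ given $u$. Thus

$$E_y\Xi_1^2\le C\varepsilon^2h^{2\kappa}Eu^3\le Ch^{4\kappa},$$

because $s\ge\kappa$. Minkowski's inequality completes the proof of (6.4). ∎

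**Theorem 6.3.** *Let $K\ge12$ and $m\ge1$. Every estimator $\bar f$ based on $D_1,\dots,D_m$ and the entire ordered sequence $\{Y_i,\,i\ge0\}$ satisfies*

$$\sup_{\mathcal C}E\|\bar f-f\|^2\ge c\,m^{-2s/(2s+d+4\kappa)} .$$

**Proof.** Call $\Phi(Y,D_1,\dots,D_m)$ *regular* if it belongs to $C_b^2$ as a function of the durations, with bounds uniform in $Y$. For regular $\Phi$, the derivative of $E\Phi$ with respect to $\theta$ in the direction $\psi$ is

$$\sum_{j=1}^m\ \sum_{(j-1)K<i\le jK}E[\zeta_i\,\partial_j\Phi].$$

Divide the $K$ pieces of batch $j$ into three consecutive groups, each of size at least $\max(4,K/4)$. Let $A$ be one group and $A',A''$ the other two, in cyclic order. For $i\in A$, apply (6.3) to the $i$-th piece and then (6.1) to $A''$ and $A'$. In each step we condition on $Y$ and on all the other pieces. This gives

$$E[\zeta_i\partial_j\Phi]=E[b_i\partial_j\Phi+\Xi_i\partial_j^2\Phi]=E\big[\Phi\,(b_i\rho_{A'}+\Xi_i\rho_{A'}\rho_{A''})\big].$$

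So the derivative equals $E[\Phi H(\psi)]$, where $H(\psi)=\sum_jH_j$ and

$$H_j=\sum_A\Big[\Big(\sum_{i\in A}b_i\Big)\rho_{A'}+\Big(\sum_{i\in A}\Xi_i\Big)\rho_{A'}\rho_{A''}\Big].$$

The factors in each product belong to different groups. Conditioning successively at the ends of the groups, and using Lemmas 6.1 and 6.2, we obtain

$$EH_j^2\le C\big(Kh^{4\kappa}K^{-1}+K^2h^{4\kappa}K^{-2}\big)\le Ch^{4\kappa}.$$

By (6.1) with a constant test function, $E[\rho_A\mid Y]=0$. Hence the $H_j$ are independent and centred given $Y$, and $EH(\psi)^2\le Cmh^{4\kappa}$. Since $H$ is linear in $\psi$, averaging over independent random signs $a_k$ gives

$$(6.7)\qquad\sum_{k=1}^JEH(\psi_k)^2\le Cmh^{4\kappa}\le CJ\varepsilon^{-2},$$

where the last step uses (5.3).

We finish with the van Trees argument (Gill and Levit (1995)). Let the $\theta_k$ be independent with density $\pi_0(x)=\varepsilon^{-1}\cos^2(\pi x/2\varepsilon)$ on $[-\varepsilon,\varepsilon]$, and let $\mathbb E$ include integration over $\theta$. The variables $\ell_k=(\pi_0'/\pi_0)(\theta_k)$ satisfy $\mathbb E\ell_k^2=\pi^2/\varepsilon^2$. For regular $\bar\theta_k$, integration by parts in $\theta_k$ gives

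$$\mathbb E\big[(\bar\theta_k-\theta_k)(H(\psi_k)+\ell_k)\big]=1 .$$

Summing over $k$, and using the Cauchy–Schwarz inequality and (6.7), we find

$$\mathbb E|\bar\theta-\theta|^2\ge cJ\varepsilon^2 .$$

Regular functions are dense in $L^2$ of the marginal law of the data, so this bound holds for every estimator $\bar\theta$.

Finally take $\bar\theta_k=\int(\bar f-1)\psi_k/\|\psi_k\|^2$. Since $\|\psi_k\|^2=J^{-1}\int\Psi^2$, Bessel's inequality gives $\mathbb E\|\bar f-w_\theta\|^2\ge c\varepsilon^2$. The theorem follows from (5.3). ∎

## 7. Remarks

**Remarks 7.1.** By Theorems 5.3 and 6.3, for all $m\ge1$ and $K\ge12$,

$$c\,m^{-2s/(2s+d+4\kappa)}\le\inf_{\bar f}\ \sup_{\mathcal C}E\|\bar f-f\|^2\le C\,m^{-2s/(2s+d+4\kappa)},$$

whether or not the order within batches is known. For any sequence of designs with $K\ge12$, uniformly consistent estimation over $\mathcal C$ is thus possible if and only if $m\to\infty$. The fraction of observations that carry a time stamp may tend to zero arbitrarily fast. For $\kappa=1$ the exponent is $2s/(2s+d+4)$, and the family used in the lower bound consists of diffusions.

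**Remarks 7.2.** On $\mathcal C$ the density $dP^0/dP$ is bounded above and below. Both theorems therefore remain true if the record starts at a fixed time with $X_0$ distributed according to $f$, as in Prakasa Rao (1990). The proof of Theorem 6.3 also applies unchanged to unequal nonrandom batch lengths, each at least 12.

**Remarks 7.3.** We have not proved that the upper bound is sharp for $K<12$, and for gated batches we have proved only identifiability and consistency. The choice (5.3) requires knowledge of $s$ and $\kappa$. All our results assume that the intensity depends on $X$ only through its current value.
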